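# A square-root law for the efficiency of sample solutions of stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many more observations the minimizer of an empirical objective needs than the best statistical procedure. Consider a problem with a finite set $S$ of decisions, an arbitrary integrable cost and i.i.d. observations. Any property of the optimal solutions that a test can certify from $\nu$ observations holds, with comparable fixed error probability, for the sample solution based on $O(\nu\sqrt{\log|S|})$ observations. For Lipschitz costs on a bounded subset of $R^n$, the same is true with $n\log(1/\varepsilon)$ in place of $\log|S|$, provided the certificate covers $\varepsilon$-optimal solutions. Neither convexity nor uniqueness is assumed.

For Lipschitz problems on compact sets, with quadratic growth and an almost surely defined gradient of nonsingular covariance at the solution, the local asymptotic mean square error of the sample solution is at most $8\sqrt{n+1}$ times that of any estimator. Both square roots are sharp in order. The first cannot be removed by using other estimates of the probability measure that are chosen without reference to the cost. The last section gives versions for Lagrangian saddle points.

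*AMS subject classifications.* 62F12, 62C20, 90C15.

*Key words and phrases.* Stochastic programming, constrained estimators, relative efficiency, confidence regions, relative entropy.

## 1. Introduction

Many estimators, and many decisions computed from data, arise in the same way. One wants to

$$\text{find } x\in S \text{ that minimizes } Pf(x):=\int f(x,\xi)\,P(d\xi). \tag{1.1}$$

Since $P$ is unknown, it is replaced by the empirical measure $P^N$ of $N$ independent observations. We call a resulting minimizer $x^N$ a *sample solution*.

Dupačová and Wets (1988) studied this scheme for constrained and nondifferentiable problems. They wanted confidence statements about the solution, and they allowed $P^N$ to be replaced by any approximation of $P$ that makes better use of the available information. They proved consistency and, under further conditions, asymptotic normality. Nonnormal limits were obtained by Shapiro (1989), Kim and Pollard (1990), King and Rockafellar (1993), Geyer (1994) and Brunel (2025), among others. These results describe what the sample solution does. They do not compare it with what the data would permit.

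That comparison is understood when the solution depends smoothly on perturbations of the problem. The sample solution is then locally asymptotically minimax [Duchi and Ruan (2021); Davis, Drusvyatskiy and Jiang (2024)]. For its optimality gap see Lam (2021) and Yang and Yuan (2026), and for finite samples in smooth strongly convex problems see Jiang and Pananjady (2026).

Much less is known without smoothness. Regular estimators need not exist [Hirano and Porter (2012)]. Least squares over a convex set can miss the minimax risk by a power of the dimension [Chatterjee (2014); see also Prasadan and Neykov (2024)]. Zhu, Chatterjee, Duchi and Lafferty (2016) give a two-point benchmark for convex problems, with an adaptive method in dimension one. For finite $S$, Kleywegt, Shapiro and Homem-de-Mello (2002) give sufficient sample sizes proportional to $\log|S|$.

We show that there is a general answer. It is simplest to state for finite $S$. Let $B$ be any set of decisions. Suppose that a level $\alpha$ test of the hypothesis "some optimal solution lies in $B$" uses $\nu$ observations and has power $1-\beta$ at the true measure $P$. The test may be designed with full knowledge of $f$, $B$ and $P$. Theorem 3.4 asserts that

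$$\Pr\{x^N\in B\}\le \alpha+\beta+\frac{\nu\sqrt{\log|S|}}{2N}. \tag{1.2}$$

This holds for every integrable cost, every $P$ and all sample sizes. Confidence regions and uniformly accurate estimators yield such tests. Thus (1.2) compares the sample solution with all of them, in any metric and whatever the rate of convergence. An argument using one alternative measure at a time gives the factor $\log|S|$. The correct order is its square root.

The proof uses the sample solution to construct its own alternatives. Let $Q_x$ be the conditional mean of $P^N$ given $x^N=x$. Then $x$ is optimal for $Q_x$, because the measures for which a given decision is optimal form a convex set, a fact familiar from the theory of elicitation [Osband (1985)]. We then show that observations drawn from $Q_{x^N}$ are hard to distinguish from observations drawn from $P$.

For this second step we apply a known entropy inequality twice. The inequality is of the type used by Csiszár (1984) and by Bu, Zou and Veeravalli (2020). Related chain-rule arguments give finite de Finetti theorems [Berta, Gavalakis and Kontoyiannis (2024)]. Square roots of the dimension are familiar from Gaussian detection [Ingster and Suslina (2003)] and sample amplification [Axelrod, Garg, Sharan and Valiant (2020)]. In (1.2), however, the dimension of the statistical model, which may be infinite, plays no role.

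Section 2 contains examples. Section 3 proves (1.2), extends it to infinite decision sets and shows that it is sharp, even if other estimates of $P$ are allowed. Section 4 gives the corresponding bound on asymptotic efficiency in $R^n$, where no logarithm appears. Section 5 treats solutions together with their Lagrange multipliers.

## 2. Examples

The first three examples indicate the scope of the results. The last two will show that they are sharp. Throughout, $|\cdot|$ applied to a vector is the Euclidean norm.

**EXAMPLE 2.1 (Binary decisions).** Let $S\subset\{0,1\}^n$, and let $f$ be any integrable cost, such as that of a two-stage program with integer recourse. The factor in (1.2) is at most $\sqrt{n\log 2}$. It does not depend on the second stage or on the number of scenarios.

**EXAMPLE 2.2 (Constrained regression and continuous recourse).** Suppose that $S$ lies in a ball of radius $R$ in $R^n$ and that every $f(\cdot,\xi)$ is $L$-Lipschitz. This includes least squares, least absolute deviations and Huber regression with bounded data, under arbitrary constraints within the ball. The set $S$ can be split into at most $e^h$ cells on which each $f(\cdot,\xi)$ varies by at most $\varepsilon$, where

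$$h=n\log(1+4LR/\varepsilon).$$

**EXAMPLE 2.3 (Discontinuous criteria).** In maximum score estimation, $S$ is a subset of the unit sphere, $\xi=(u,y)$, and $f(x,\xi)$ is the indicator of $y\ne\operatorname{sign}\langle x,u\rangle$. Suppose that $|u|\le1$ and $P\{|\langle x,u\rangle|\le s\}\le Cs$ for all unit $x$ and all $s>0$. On a cell of diameter $b/C$, the functions $f(x,\cdot)$ lie between two functions whose expectations differ by at most $b$. At most $(1+4C/b)^n$ cells are needed.

**EXAMPLE 2.4 (Departure from a reference distribution).** Let $\Xi=\{1,\dots,k\}$, and let $q$ be a probability vector with entries at most $2/k$. With $e_1,\dots,e_k$ the standard basis, put

$$v(\xi)=10k(e_\xi-q),\qquad f(x,\xi)=\tfrac12|x|^2-\langle v(\xi),x\rangle .$$

Fix $\eta\le1/8$ with $1/\eta$ an integer. Let $S_1$ be an $\eta$-net of the unit sphere of $R^k$ with at most $(3/\eta)^k$ points, and set

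$$S=\{j\eta s:\ s\in S_1,\ j=0,1,\dots,1/\eta\}.$$

For fixed $\eta$, we have $\log|S|=O(k)$.

Given a measure $Q$, write $\theta=Qv$ and $\gamma=\max_{s\in S_1}\langle\theta,s\rangle$. Then $(1-\eta)|\theta|\le\gamma\le|\theta|$, and the norm of an optimal $x$ is a multiple of $\eta$ nearest to $\min(\gamma,1)$. Hence every optimal $x$ satisfies

$$\bigl||x|-\min(|\theta|,1)\bigr|\le2\eta,\qquad x=0\ \text{ if }\theta=0,\qquad |x|=1\ \text{ if }|\theta|\ge2. \tag{2.1}$$

**EXAMPLE 2.5 (Weighted least squares on a cone).** Let $n=k+1\ge2$ and $\lambda=\sqrt k$, and write $x=(x_0,x')\in R\times R^k$. Take $P=N(0,I)$ and

$$f(x,\xi)=\frac{x_0^2}{2\lambda}+\frac{|x'|^2}{2}-\langle\xi,x\rangle,\qquad S=\{x:\sqrt\lambda\,|x'|\le x_0\le1\}.$$

The optimal solution is the vertex $x^*=0$.

## 3. Finite samples: Comparison with arbitrary procedures

Let $\Xi$ be a Polish space, $S$ a Borel subset of $R^n$, and $f:S\times\Xi\to R$ a Borel function with each $f(x,\cdot)$ integrable under $P$. The sample $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ has law $P^{\otimes N}$. We assume that $P^Nf$ has a measurable minimizer $x^N$ on $S$. Ties may be broken in any way.

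We write $K(Q,P)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. For $0<a\le\infty$, let $\mathscr Q(a)$ be the set of probability measures $Q$ that have a bounded density with respect to $P$ and satisfy $K(Q,P)\le a$. The set of $\varepsilon$-optimal solutions for $Q$ is

$$A_\varepsilon(Q)=\{x\in S: Qf(x)\le Qf(x')+\varepsilon\ \text{ for all }x'\in S\}.$$

**ASSUMPTION 3.1 (Size of the problem).** The numbers $h>0$ and $\varepsilon\ge0$ satisfy one of the following conditions.

(i) $S$ is finite, $h=\log|S|$ and $\varepsilon=0$.

(ii) $P$ is carried by $k$ points, $h=k-1$ and $\varepsilon=0$.

(iii) $S$ is partitioned into at most $e^h$ Borel cells $S_w$, and $|f(x,\xi)-f(x',\xi)|\le\varepsilon$ whenever $x$ and $x'$ belong to the same cell.

(iv) $\varepsilon>0$, and $S$ is partitioned into at most $e^h$ Borel cells $S_w$. There are measurable functions $l_w,u_w$ with $P(u_w-l_w)\le b$ and $0\le l_w\le f(x,\cdot)\le u_w\le1$ for all $x\in S_w$.

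Put $\rho=0$ in cases (i)–(iii), and $\rho=(2b+h/N)/\varepsilon$ in case (iv).

For a random element $V$ defined jointly with the sample, let $Q_V=E[P^N\mid V]$. This is the average of the conditional laws of the $\xi_i$ given $V$, and its mean is $P$. We begin with the entropy estimate.

**LEMMA 3.2.** *For every $V$ with values in a Polish space,*

$$E\,K(Q_V,P)\le I(V;\boldsymbol\xi)/N. \tag{3.1}$$

*If $W$ is a finite-valued function of the sample and $J=E\,K(Q_W,P)$, then for every $\nu\ge1$,*

$$K\bigl(E\,Q_W^{\otimes\nu},\,P^{\otimes\nu}\bigr)\le\frac{\nu(\nu-1)}{2N}\,J. \tag{3.2}$$

PROOF. The $\xi_i$ are independent, so $I(V;\boldsymbol\xi)\ge\sum_i I(V;\xi_i)$. The $i$th term is the expected relative entropy, with respect to $P$, of the conditional law of $\xi_i$ given $V$. Convexity of $K(\cdot,P)$ gives (3.1).

Given the sample, draw $\zeta_1,\dots,\zeta_\nu$ independently from $Q_W$. Their unconditional law is $E\,Q_W^{\otimes\nu}$. Put $V_j=(\zeta_1,\dots,\zeta_j)$. Since $V_j$ and $\boldsymbol\xi$ are conditionally independent given $W$, the conditional law of $\zeta_{j+1}$ given $V_j$ is

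$$E[Q_W\mid V_j]=E\bigl[E[P^N\mid W,V_j]\bigm|V_j\bigr]=Q_{V_j}.$$

By data processing and the conditional independence of the $\zeta_i$ given $W$,

$$I(V_j;\boldsymbol\xi)\le I(V_j;W)\le j\,I(\zeta_1;W)=jJ.$$

The chain rule for relative entropy, followed by (3.1) with $V=V_j$, now gives

$$K\bigl(E\,Q_W^{\otimes\nu},P^{\otimes\nu}\bigr)=\sum_{j=0}^{\nu-1}E\,K(Q_{V_j},P)\le\sum_{j=0}^{\nu-1}\frac{jJ}{N}.\qquad\square$$

From now on, $W=x^N$ in case (i), $W=P^N$ in case (ii), and $W$ is the index of the cell containing $x^N$ in the other two cases. We ignore values of $W$ that have probability zero. Since $Q_w\le P/\Pr\{W=w\}$, each $Q_w$ has a bounded density. The next lemma is the only place where the optimality of $x^N$ is used.

**LEMMA 3.3.** *Under Assumption 3.1, $J\le h/N$ and $\Pr\{x^N\notin A_\varepsilon(Q_W)\}\le\rho$.*

PROOF. In case (ii), $Q_W=P^N$, so the second assertion is immediate. Relative entropy is bounded by the chi-square divergence, whose mean here is $(k-1)/N$.

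In the other cases, $I(W;\boldsymbol\xi)$ is at most the entropy of $W$, hence at most $h$. Thus (3.1) gives the first assertion.

Case (i) is an instance of (iii). In case (iii), for $y\in S_w$ and $x\in S$, we have on $\{W=w\}$

$$P^Nf(y)\le P^Nf(x^N)+\varepsilon\le P^Nf(x)+\varepsilon .$$

Taking conditional expectations shows that $S_w\subset A_\varepsilon(Q_w)$.

In case (iv), $P^Nl_w\le P^Nf(x^N)\le P^Nf(x)$ on $\{W=w\}$. Therefore $Q_wl_w\le Q_wf(x)$ for all $x$, and every point of $S_w$ is optimal for $Q_w$ to within $Q_w(u_w-l_w)$. For $0\le g\le1$, the variational inequality for relative entropy gives

$$Qg\le K(Q,P)+\log Pe^g\le K(Q,P)+2Pg.$$

Hence $E\,Q_W(u_W-l_W)\le h/N+2b$, and Markov's inequality completes the proof. □

**THEOREM 3.4 (Square-root law).** *Suppose that Assumption 3.1 holds. Let $B\subset S$ be a Borel set, and let $\psi:\Xi^\nu\to[0,1]$ be a test such that*

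$$Q^{\otimes\nu}\psi\le\alpha\quad\text{whenever }Q\in\mathscr Q(a)\text{ and }A_\varepsilon(Q)\cap B\ne\varnothing .$$

*If $P^{\otimes\nu}\psi\ge1-\beta$, then*

$$\Pr\{x^N\in B\}\le\alpha+\beta+\frac{\nu\sqrt h}{2N}+\frac{h}{aN}+\rho. \tag{3.3}$$

PROOF. Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_\nu)$ be as in the proof of Lemma 3.2. By the two lemmas and Pinsker's inequality, its law is within total variation distance $\nu\sqrt h/(2N)$ of $P^{\otimes\nu}$. Therefore

$$E[1-\psi(\boldsymbol\zeta)]\le\beta+\nu\sqrt h/(2N).$$

Let $G$ be the event that $x^N\in B\cap A_\varepsilon(Q_W)$ and $K(Q_W,P)\le a$. It is determined by the sample. On $G$, the measure $Q_W$ belongs to the hypothesis being tested, so $E[\psi(\boldsymbol\zeta)\mid\boldsymbol\xi]\le\alpha$. Hence

$$\Pr(G)\le E[\psi(\boldsymbol\zeta)1_G]+E[1-\psi(\boldsymbol\zeta)]\le\alpha+\beta+\nu\sqrt h/(2N).$$

Finally, Lemma 3.3 and Markov's inequality give $\Pr\{x^N\in B\}\le\Pr(G)+\rho+h/(aN)$. □

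Taking $a=\infty$ in case (i) yields (1.2). Finite values of $a$ show that the competing procedure needs to be valid only near $P$.

We next apply the theorem to confidence regions and estimators. Let $T$ be a Borel map from $S$ to a separable metric space with distance $d$. It represents the feature of the solution that is of interest. Let $x^*\in A_0(P)$. The events involving a random set below are assumed measurable.

**COROLLARY 3.5.** *Suppose that one of cases* (i)–(iii) *holds. Let $a=\sqrt h/\nu$ and $N\ge\nu\sqrt h/\delta$.*

(a) *Let $C$ be a region computed from $\nu$ observations, with $Q^{\otimes\nu}\{T(x)\in C\}\ge1-\delta$ for all $Q\in\mathscr Q(a)$ and $x\in A_\varepsilon(Q)$. If $P^{\otimes\nu}\{\operatorname{diam}C\le t\}\ge1-\delta$, then*

$$\Pr\{d(T(x^N),T(x^*))>t\}\le5\delta .$$

(b) *Let $\hat T$ be an estimator computed from $\nu$ observations, with $Q^{\otimes\nu}\{d(\hat T,T(x))>t\}\le\delta$ for all such $Q$ and $x$. Then*

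$$\Pr\{d(T(x^N),T(x^*))>2t\}\le5\delta .$$

PROOF. For (a), take $B=\{x:d(T(x),T(x^*))>t\}$, and reject when $T(x^*)\in C$ and $\operatorname{diam}C\le t$. Rejection implies that $C$ misses $T(B)$. Thus (3.3) applies with $\alpha=\delta$ and $\beta=2\delta$, and its remaining terms sum to at most $3\delta/2$. For (b), let $C$ be the closed ball of radius $t$ about $\hat T$. □

In (a), the region has to be small only under $P$. It may be large under nearby measures, as it must be where the solution jumps or is not unique.

We now show that $\sqrt h$ is the right order. We also show that the freedom, allowed by Dupačová and Wets, to use some other estimate of $P$ does not improve it. Part (a) below uses the collision statistic from distribution testing [Goldreich and Ron (2000); Chan, Diakonikolas, Valiant and Valiant (2014)].

**THEOREM 3.6 (Sharpness).** *Consider Example 2.4 with $\eta$ fixed. There is a constant $C_\eta$ such that the following hold for all large $k$.*

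(a) *For each $q$ there is an estimator, based on $\nu=\lceil C_\eta k^{3/2}\rceil$ observations, that is within $3\eta$ of $|x|$ with probability at least $1-\eta$. This holds under every probability measure $Q$ on $\Xi$ and for every $x\in A_0(Q)$.*

(b) *Let $N\le\eta k^2/10$. Consider any rule, possibly randomized, that computes at most $2^{k/2}$ probability measures from $N$ observations without knowledge of $q$. There is a $q$ such that, under $P=q$, the only optimal solution is $0$, whereas with probability at least $1-\eta$ every optimal solution for every computed measure has norm $1$.*

PROOF. (a) Let $U$ be the average of $\langle v(\xi_i),v(\xi_j)\rangle$ over $i\ne j$, and let $\Sigma$ be the covariance of $v$ under $Q$. Then

$$EU=|\theta|^2,\qquad \operatorname{Var}U=\frac{4\langle\theta,\Sigma\theta\rangle}{\nu}+\frac{2\operatorname{tr}\Sigma^2}{\nu(\nu-1)}.$$

Every atom of $Q$ has mass at most $2(1+|\theta|)/k$. So the largest eigenvalue of $\Sigma$ is at most $200k(1+|\theta|)$, while $\operatorname{tr}\Sigma\le100k^2$. For $C_\eta\ge2$ it follows that $\operatorname{Var}U\le C_0(1+|\theta|)^4/C_\eta$, with $C_0$ absolute. By Chebyshev's inequality we can choose $C_\eta$ so that

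$$\bigl|U-|\theta|^2\bigr|\le\eta^2(1+|\theta|)^2/9$$

with probability at least $1-\eta$.

On this event, $\min(\sqrt{U_+},1)$ is within $\eta$ of $\min(|\theta|,1)$. Indeed, if $|\theta|\le2$ then $|U-|\theta|^2|\le\eta^2$, and if $|\theta|>2$ then both quantities equal $1$. Now use (2.1).

(b) In the hyperplane of vectors with sum $1$, take the ball of radius $1/k$ about the uniform vector $\bar q$. By comparison of volumes, it contains $M\ge2^{k-1}$ points $q^1,\dots,q^M$ at mutual distances greater than $4/(10k)$. They are probability vectors with entries at most $2/k$, and

$$K(q^i,\bar q)\le k|q^i-\bar q|^2\le1/k.$$

Choose $i$ uniformly at random and sample from $q^i$. The mutual information between $i$ and the output of the rule is at most $N/k$.

Each computed measure $p$ satisfies $10k|p-q^j|<2$ for at most one $j$. These indices form a list of length at most $2^{k/2}$. By Fano's inequality for lists, the probability that the list contains $i$ is at most

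$$\frac{N/k+\log2}{\log(M/2^{k/2})},$$

which is at most $\eta$ for large $k$. The same bound therefore holds conditionally on some value of $i$. Take $q=q^i$ and apply (2.1). □

In this example $h=O(k)$ in both cases (i) and (ii). For $B=\{|x|=1\}$, part (a) gives a test with $\alpha=\beta=\eta$ from $O(k^{3/2})$ observations. By part (b), the sample solution needs order $k^2$ observations to avoid $B$. So does the solution for any smoothed or shrunken estimate of $P$ chosen without reference to the cost.

**REMARK 3.7.** The tolerance in case (iii) cannot be dropped. Any problem with finite $S$ and $\Xi$ can be placed on a grid in $[0,1]$, interpolated linearly, and rescaled to have Lipschitz constant $1$. This does not change which grid points are optimal. By Theorem 3.6, therefore, no factor depending only on $n$, $L$ and $R$ is valid for $\varepsilon=0$.

## 4. Asymptotics, relative efficiency

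For a fixed problem and a growing sample, both the tolerance and the logarithm in Example 2.2 can be removed. In this section all procedures use $\nu$ observations.

**ASSUMPTION 4.1.** The set $S\subset R^n$ is compact, and the following conditions hold.

(i) On an open set containing $S$, we have $f(x,\cdot)\in L^2(P)$ and $|f(x,\xi)-f(x',\xi)|\le L(\xi)|x-x'|$, where $L\in L^2(P)$.

(ii) For some $x^*\in S$ and $c>0$, we have $Pf(x)-Pf(x^*)\ge c|x-x^*|^2$ on $S$.

(iii) Almost surely, $f(\cdot,\xi)$ has a gradient $g(\xi)$ at $x^*$, and the covariance of $g$ is nonsingular.

No constraint qualification, tangent cone or second derivative is required. The sample solution need not have a limit distribution.

Let $\mathscr P_\nu(r)=\{Q:\chi^2(Q,P)\le r/\nu\}$, and fix any seminorm $\|\cdot\|$. For a vector functional $\tau(Q)$, the *local asymptotic risk* of a sequence of estimators $\hat\tau^\nu$ is

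$$\mathscr R(\hat\tau^\nu)=\sup_{r,s>0}\ \limsup_{\nu\to\infty}\ \sup_{Q\in\mathscr P_\nu(r)}E_Q\min\{s,\ \nu\|\hat\tau^\nu-\tau(Q)\|^2\}.$$

For problem (1.1), $\tau(Q)$ is any choice of a minimizer of $Qf$ for which $x^\nu=\tau(P^\nu)$ is measurable.

We first prove a mean square counterpart of Corollary 3.5 for Gaussian observations. Below, $Z$ is a standard normal vector in $R^k$ and $\kappa=\sqrt{k+1}$.

**LEMMA 4.2.** *Let $\Gamma:R^k\to R^p$ be measurable. Let $U$ be a randomized estimator based on $Y\sim N(\theta,\kappa I)$. Suppose that $E_\theta\|U-\Gamma(\theta)\|^2\le V^2$ for all $\theta$ in a set of full Lebesgue measure. Then, for every $\theta$ in that set,*

$$E\|\Gamma(\theta+Z)-\Gamma(\theta)\|^2\le8V^2.$$

PROOF. Let $Z,Z_1,Z_2$ be independent standard normal vectors, and apply the estimator to

$$Y=\theta+Z+Z_1+\sqrt{\kappa-1}\,Z_2 .$$

Put $D(Z)=\|\Gamma(\theta+Z)-\Gamma(\theta)\|$ and $\hat D=\|U-\Gamma(\theta)\|$. Conditioning on $Z$ gives $E(D-\hat D)^2\le V^2$.

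The law of $Y$ is $N(\theta,(\kappa+1)I)$. Its density with respect to $N(\theta,\kappa I)$ has, under the latter law, second moment

$$(1-\kappa^{-2})^{-k/2}=(1+1/k)^{k/2}\le e^{1/2}.$$

By the Cauchy–Schwarz inequality, $E\hat D\le e^{1/4}V$. Hence $ED\le(1+e^{1/4})V$.

Let $D_s=\min(D,s)$. The variable $\min(\hat D,s)$ is conditionally independent of $Z$ given $Y$, and it estimates $D_s$ with mean square error at most $V^2$. So $E\operatorname{Var}(D_s\mid Y)\le V^2$. By symmetry,

$$E[D_s(Z)\mid Y]=E\bigl[\tfrac12(D_s(Z)+D_s(Z_1))\bigm|Y\bigr],$$

and this has variance at most $\frac12\operatorname{Var}D_s$. Thus $\operatorname{Var}D_s\le2V^2$. Letting $s\to\infty$, we obtain $ED^2\le[(1+e^{1/4})^2+2]V^2\le8V^2$. □

The next lemma transfers this bound to samples. It will be used again in Section 5. Let $\omega:\Xi\to R^k$ have mean zero and identity covariance under $P$, and write $\tau_\nu(Q)=\sqrt\nu(\tau(Q)-\tau(P))$. Call $(Q_\nu)$ a *$\theta$-sequence* if $Q_\nu\in\mathscr P_\nu(r)$ for some fixed $r$ and $\sqrt\nu\,Q_\nu\omega\to\theta$.

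For such a sequence, the likelihood ratio of $Q_\nu^{\otimes\nu}$ to $P^{\otimes\nu}$ has second moment at most $e^r$. Convergence in probability under $P$ therefore carries over to $Q_\nu$. Moreover,

$$\sqrt\nu\,P^\nu\omega\ \Rightarrow\ \theta+Z\qquad\text{under }Q_\nu. \tag{4.1}$$

Indeed, $\sqrt\nu(e^{i\langle t,\omega\rangle/\sqrt\nu}-1)\to i\langle t,\omega\rangle$ in $L^2(P)$. Hence the characteristic function of $\omega/\sqrt\nu$ under $Q_\nu$ is $1+[i\langle t,\theta\rangle-|t|^2/2+o(1)]/\nu$.

**LEMMA 4.3.** *Suppose that every subsequence has a further subsequence for which there is a measurable multifunction $\Gamma:R^k\rightrightarrows R^p$ with the following properties.*

(a) *$\Gamma$ is single-valued almost everywhere. For each $\theta$, the set $\Gamma(\theta)$ lies in the closed convex hull of the limits of $\Gamma(\theta_j)$, as $\theta_j\to\theta$ through points where $\Gamma$ is single-valued.*

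(b) *For every $\theta$-sequence indexed by an infinite part of this subsequence, $\tau_\nu(Q_\nu)$ is bounded and has all its cluster points in $\Gamma(\theta)$. Also, $\tau_\nu(P^\nu)\Rightarrow\Gamma(\theta+Z)$ under $Q_\nu$.*

*Then $\mathscr R(\tau(P^\nu))\le8\sqrt{k+1}\,\mathscr R(\hat\tau^\nu)$ for every sequence of estimators $\hat\tau^\nu$.*

PROOF. Assume that $M=\mathscr R(\hat\tau^\nu)$ is finite. Working modulo the null space of the seminorm, we may take it to be a norm.

Fix $r$ and $s$. Choose a subsequence and measures $Q_\nu$ that attain the upper limit in the definition of $\mathscr R(\tau(P^\nu))$. After further extraction, (a) and (b) hold, $(Q_\nu)$ is a $\theta_0$-sequence, and $\tau_\nu(Q_\nu)\to u_0\in\Gamma(\theta_0)$. It suffices to prove

$$E\|\Gamma(\theta_0+Z)-u_0\|^2\le8\kappa M. \tag{4.2}$$

We use the competing estimator at the smaller sample size $\nu'=\lceil\nu/\kappa\rceil$. Put

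$$U_\nu=\sqrt\nu(\hat\tau^{\nu'}-\tau(P)),\qquad Y_\nu=\sqrt\nu\,P^{\nu'}\omega .$$

Since $M<\infty$, this pair is tight under $P$, and we may assume that it converges in law.

Choose centered functions $\omega_\nu\to\omega$ in $L^2(P)$ with $\sup|\omega_\nu|=o(\sqrt\nu)$. For each $\theta$, the measures

$$Q_{\nu,\theta}=(1+\langle\theta,\omega_\nu\rangle/\sqrt\nu)\,P$$

form, for large $\nu$, a $\theta$-sequence contained in $\mathscr P_{\nu'}(|\theta|^2+1)$. Their log likelihood ratio for $\nu'$ observations is

$$(\langle\theta,Y_\nu\rangle-|\theta|^2/2)/\kappa+o_P(1).$$

By Le Cam's third lemma, $(U_\nu,Y_\nu)$ converges under $Q_{\nu,\theta}$ to a pair $(U,Y)$. Here $Y\sim N(\theta,\kappa I)$, and the conditional law of $U$ given $Y$ does not depend on $\theta$.

At every $\theta$ where $\Gamma$ is single-valued, (b) gives $\tau_\nu(Q_{\nu,\theta})\to\Gamma(\theta)$. Since $\nu/\nu'\le\kappa$, the definition of $M$ and monotone convergence give $E_\theta\|U-\Gamma(\theta)\|^2\le\kappa M$. Lemma 4.2 then yields

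$$E\|\Gamma(\theta+Z)-\Gamma(\theta)\|^2\le8\kappa M$$

at all these points.

Let such points $\theta_j$ tend to $\theta_0$, with $\Gamma(\theta_j)\to u$. Writing the expectations as integrals against normal densities and applying Fatou's lemma gives (4.2) with $u$ in place of $u_0$. The set of $u$ satisfying that inequality is closed and convex. By (a), it contains $u_0$. □

**THEOREM 4.4 (Relative efficiency).** *Under Assumption 4.1, for every seminorm and every sequence of estimators $\hat x^\nu$,*

$$\mathscr R(x^\nu)\le8\sqrt{n+1}\ \mathscr R(\hat x^\nu).$$

PROOF. After a linear change of variables, $\omega=Pg-g$ has identity covariance. Define

$$F_\nu(u)=\nu[Pf(x^*+u/\sqrt\nu)-Pf(x^*)]$$

when $x^*+u/\sqrt\nu\in S$, and $F_\nu(u)=\infty$ otherwise. Then $F_\nu(0)=0$ and $F_\nu(u)\ge c|u|^2$. The convex conjugates $\varphi_\nu$ therefore satisfy $0\le\varphi_\nu(\theta)\le|\theta|^2/(4c)$. Every subsequence has a further subsequence along which they converge locally uniformly to a finite convex function $\varphi$.

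Take $\Gamma=\partial\varphi$. A finite convex function is differentiable almost everywhere, and its subdifferential is the convex hull of its limiting gradients [Rockafellar (1970), Theorems 25.5 and 25.6]. This is property (a).

For (b), observe that if $u_\nu$ minimizes $F_\nu-\langle\theta_\nu,\cdot\rangle$ to within $\varepsilon_\nu$, then

$$\varphi_\nu(\theta')\ge\varphi_\nu(\theta_\nu)+\langle\theta'-\theta_\nu,u_\nu\rangle-\varepsilon_\nu\qquad\text{for all }\theta'. \tag{4.3}$$

If $\theta_\nu\to\theta$ and $\varepsilon_\nu\to0$, all cluster points of $u_\nu$ thus lie in $\partial\varphi(\theta)$.

Put $\Delta_\nu(u,\xi)=\sqrt\nu[f(x^*+u/\sqrt\nu,\xi)-f(x^*,\xi)]-\langle g(\xi),u\rangle$. For $\mu=Q_\nu$ or $\mu=P^\nu$, the point $\tau_\nu(\mu)$ minimizes

$$F_\nu(u)-\langle\sqrt\nu\,\mu\omega,u\rangle+\sqrt\nu(\mu-P)\Delta_\nu(u,\cdot). \tag{4.4}$$

Without the last term, the minimizers would have norm at most $|\sqrt\nu\,\mu\omega|/c$.

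For $\mu=Q_\nu$, the last term is bounded in absolute value by $\sqrt r\,\|\Delta_\nu(u,\cdot)\|_{L^2(P)}$. By dominated convergence, this tends to zero uniformly for bounded $u$. Quadratic growth and the Cauchy–Schwarz inequality also give $|\tau_\nu(Q_\nu)|\le\sqrt r\,\|L\|_{L^2(P)}/c$. Hence (4.3) applies with $\varepsilon_\nu\to0$, which proves the first part of (b).

For $\mu=P^\nu$, consistency follows from the uniform law of large numbers. We use two standard facts about costs with a square-integrable Lipschitz modulus. Quadratic growth and consistency imply $\sqrt\nu(x^\nu-x^*)=O_P(1)$. Almost sure differentiability at $x^*$ implies that the last term of (4.4) is $o_P(1)$ uniformly for bounded $u$. See van der Vaart (1998), Theorem 5.52, the proof of Corollary 5.53, and Lemma 19.31.

Both facts carry over to $Q_\nu$. So (4.3) holds with $\theta_\nu=\sqrt\nu P^\nu\omega$ and $\varepsilon_\nu\to0$ in probability. Since $\varphi$ is almost surely differentiable at $\theta+Z$, (4.1) gives $\tau_\nu(P^\nu)\Rightarrow\nabla\varphi(\theta+Z)$. Lemma 4.3 now applies with $k=n$. □

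If the solution has large jumps near $P$, both sides in Theorem 4.4 can be infinite, and Theorem 3.4 is then the appropriate comparison. In the next result the competing risk is finite. The competitor uses the usual bias-corrected estimate of a Euclidean norm; see Collier, Comminges and Tsybakov (2017).

**THEOREM 4.5 (Sharpness).** *Example 2.5 satisfies Assumption 4.1. For the Euclidean norm, $\mathscr R(x^\nu)\ge k^{3/2}/8$, whereas some sequence of estimators has $\mathscr R(\hat x^\nu)\le14k$. Thus the order $\sqrt n$ in Theorem 4.4 cannot be improved, even for strongly convex quadratic costs on convex sets.*

PROOF. The assumption is immediate, with $\omega(\xi)=\xi$. The constraint $x_0\le1$ disappears after rescaling. The limiting solution is $\Gamma(\theta)=(\sqrt\lambda z,x')$, where $(z,x')$ is the projection of $(\sqrt\lambda\theta_0,\theta')$ onto the cone $\{|x'|\le z\}$. In particular,

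$$z=\max\bigl\{0,\ \sqrt\lambda\theta_0,\ \tfrac12(\sqrt\lambda\theta_0+|\theta'|)\bigr\}. \tag{4.5}$$

Write $Z=(Z_0,Z')$ for a standard normal vector in $R^{k+1}$. Taking $Q=P$ gives

$$\mathscr R(x^\nu)\ge E|\Gamma(Z)|^2\ge\lambda(E|Z'|)^2/4\ge k^{3/2}/8 .$$

Given $Y=\theta+Z$, define $\hat\Gamma(Y)$ as follows. Its last $k$ coordinates are those of $\Gamma(Y)$. Its first coordinate is obtained from (4.5) by replacing $\theta_0$ with $Y_0$ and $|\theta'|$ with $\hat t=\sqrt{(|Y'|^2-k)_+}$.

Since $|Y'|^2-k=|\theta'|^2+2\langle\theta',Z'\rangle+(|Z'|^2-k)$, we have

$$\bigl|\hat t-|\theta'|\bigr|\le\bigl||Z'|^2-k\bigr|^{1/2}+2|\langle\theta',Z'\rangle|/|\theta'|,$$

with the last term omitted if $\theta'=0$. Therefore $E(\hat t-|\theta'|)^2\le2\sqrt{2k}+8$.

By (4.5), the first coordinate of $\hat\Gamma(Y)$ has mean square error at most $\lambda(\lambda+2\sqrt{2k}+8)\le12k$. Projection is nonexpansive, so the other coordinates contribute at most $\lambda+k\le2k$. These bounds hold for every $\theta$. Since $\hat\Gamma$ and $\Gamma$ are continuous, (4.1) shows that $\hat x^\nu=\hat\Gamma(\sqrt\nu P^\nu\omega)/\sqrt\nu$ has risk at most $14k$. □

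## 5. LagrangiansWe now allow the constraints to depend on the unknown measure:

$$\text{minimize } Pf_0(x)\quad\text{subject to } Pf_i(x)\le0,\quad i=1,\dots,m,\qquad x\in S.$$

Deterministic inequality constraints are a special case. The measures for which a given $x$ is optimal need no longer form a convex set. Those for which $z=(x,y)$ is a saddle point of the Lagrangian do. We therefore work with

$$\ell(x,y,\xi)=f_0(x,\xi)+\sum_{i=1}^m y_if_i(x,\xi).$$

For the finite-sample statement, restrict the multipliers to a compact set $Y\subset R^m_+$. Let $A_\varepsilon(Q)$ now consist of the points $(x,y)\in S\times Y$ such that

$$Q\ell(x,y')-Q\ell(x',y)\le\varepsilon\qquad\text{for all }(x',y')\in S\times Y.$$

**THEOREM 5.1.** *Suppose that $S\times Y$ lies in a ball of radius $R$, and that $\ell$ is $P$-integrable in $\xi$ and $L$-Lipschitz in $(x,y)$. Let $z^N\in A_0(P^N)$ be a measurable sample saddle point. Then, for $\varepsilon>0$, Theorem 3.4 and Corollary 3.5 hold for $z^N$ on $S\times Y$, with $\rho=0$ and*

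$$h=(n+m)\log(1+8LR/\varepsilon).$$

PROOF. Split $S\times Y$ into at most $e^h$ cells of diameter at most $\varepsilon/(2L)$, and let $W$ identify the cell of $z^N$. For every $(x,y)$ in cell $w$ and every $(x',y')$, we have

$$P^N\ell(x,y')-P^N\ell(x',y)\le\varepsilon\qquad\text{on }\{W=w\}.$$

Conditional expectation shows that this cell lies in $A_\varepsilon(Q_w)$. Also, $J\le h/N$ by (3.1). These are the two conclusions of Lemma 3.3, and the rest of the argument is unchanged. □

For the asymptotic statement, take $Y=R^m_+$. Assume that $S$ is closed and convex, that each $f_i(\cdot,\xi)$ is finite and convex on $R^n$, and that each $f_i(x,\cdot)$ belongs to $L^2(P)$. The saddle points for $Q$ are the zeros of the maximal monotone map

$$M_Q(x,y)=\bigl(\partial_xQ\ell(x,y)+N_S(x)\bigr)\times\bigl(-(Qf_i(x))_{i=1}^m+N_Y(y)\bigr),$$

where $N_S$ and $N_Y$ are normal cones. Let $\tau(Q)$ be a zero of $M_Q$, or a fixed point of $R^{n+m}$ if there is none, chosen so that $z^\nu=\tau(P^\nu)$ is measurable.

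**THEOREM 5.2.** *In this convex setting, let $z^*=(x^*,y^*)$ be a saddle point for $P$, and suppose that the $f_i(\cdot,\xi)$ are almost surely differentiable at $x^*$. Put*

$$G(\xi)=\bigl(\nabla_x\ell(z^*,\xi),\,-(f_i(x^*,\xi))_{i=1}^m\bigr).$$

*Assume one of the following conditions.*

(i) *The covariance of $G$ is nonsingular, and for some $C$ we have $|z-z^*|\le C|v|$ whenever $v\in M_P(z)$ is sufficiently small.*

(ii) *$M_P^{-1}$ is single-valued and Lipschitz on a neighborhood of $0$.*

*Then $\mathscr R(z^\nu)\le8\sqrt{n+m+1}\ \mathscr R(\hat z^\nu)$ for every seminorm and every sequence of estimators $\hat z^\nu$.*

PROOF. We use the following facts about maximal monotone maps in finite dimensions [Rockafellar and Wets (1998), Chapter 12]. A sequence of such maps with a common point in their graphs has a subsequence converging graphically to a maximal monotone map. The range of such a map contains the interior of its convex hull. If the map is everywhere locally bounded, it has full domain and property (a) of Lemma 4.3.

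Along a subsequence, the maps $u\mapsto\sqrt\nu M_P(z^*+u/\sqrt\nu)$ thus converge to a maximal monotone map $M$. Under either condition, $|u|\le C|v|$ on its graph for some $C$, so $M^{-1}$ has full domain. Under (ii), $M^{-1}$ is single-valued and Lipschitz.

Write $PG-G=H\omega$, where $\omega$ has identity covariance in $R^k$ and $k\le n+m$ is the rank of the covariance of $G$. Then $\Gamma(\theta)=M^{-1}(H\theta)$ has property (a). It remains to check (b).

Fix $(u,v)$ in the graph of $M$, and choose approximating graph points $(u_\nu,v_\nu)\to(u,v)$. Put $z_\nu=(x_\nu,y_\nu)=z^*+u_\nu/\sqrt\nu$. Subdifferentiation commutes with expectation for these finite convex functions. Hence $v_\nu/\sqrt\nu$ is the sum of a normal vector to $S\times Y$ at $z_\nu$ and of $PG_\nu$, for some measurable selection

$$G_\nu(\xi)\in\partial_x\ell(z_\nu,\xi)\times\{-(f_i(x_\nu,\xi))_{i=1}^m\}.$$

Differentiability at $x^*$ gives $G_\nu\to G$ almost surely. The convergence also holds in $L^2(P)$, because the local bounds and Lipschitz constants of a convex function are controlled by finitely many of its values.

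For $\mu=Q_\nu$ or $P^\nu$, the set $\sqrt\nu M_\mu(z_\nu)$ therefore contains

$$v_\nu+\sqrt\nu(\mu-P)G_\nu=v-H\sqrt\nu\,\mu\omega+o(1). \tag{5.1}$$

For $Q_\nu$, the error estimate follows from the Cauchy–Schwarz inequality. For $P^\nu$, it holds in probability under $P$ by Chebyshev's inequality, and hence under $Q_\nu$.

Let $(Q_\nu)$ be a $\theta$-sequence. Apply (5.1) with $v=H\theta\pm e_j$, $j=1,\dots,n+m$. For large $\nu$, the origin is then interior to the convex hull of the range of $M_{Q_\nu}$, so a zero exists. Monotonicity with respect to these finitely many graph points shows that $\tau_\nu(Q_\nu)$ is bounded. By (5.1), every cluster point $\hat u$ satisfies

$$\langle\hat u-u,\ H\theta-v\rangle\ge0$$

for all $(u,v)$ in the graph of $M$. Maximality gives $\hat u\in\Gamma(\theta)$.

For $P^\nu$, take a countable dense set of graph points. By (4.1) and Skorokhod's representation, we may assume that $\sqrt\nu P^\nu\omega\to\theta+Z$ almost surely and that all the corresponding errors in (5.1) tend to zero. The same argument, with finitely many of the values $v$ surrounding $H(\theta+Z)$, gives $\tau_\nu(P^\nu)\to\Gamma(\theta+Z)$.

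This proves (b), and Lemma 4.3 completes the proof. If $k=0$, property (b) gives $\mathscr R(z^\nu)=0$ directly. □
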